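# Directional and Higher-Order Necessary Conditions for Nonconvex Differential Inclusions with Endpoint Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a controllability–extremality alternative for a nonconvex differential inclusion $\dot x\in F(t,x)$ with a locally Lipschitz endpoint map. The multifunction $F$ is measurable, closed-valued, integrably bounded and only lower semicontinuous in $x$. A boundary trajectory satisfies the maximum condition for $F$ together with the Euler–Lagrange inclusion of any Lipschitz multifunction $G\subset\operatorname{co}F$ of which it is a trajectory. For each variation of the trajectory, the adjoint arc can be chosen to satisfy directional and higher-order conditions as well. Transversality is expressed by derivate containers. Examples show that the result is strictly stronger than Zhu's maximum principle and the Euler–Lagrange and Hamiltonian conditions, even for Lipschitz $F$ and a linear endpoint map.

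## 1 Introduction

The subject of this paper is problem $\mathcal P$:
$$
\begin{aligned}
\text{minimize}\quad & g_0(x(1))\\
\text{subject to}\quad & \dot x(t)\in F(t,x(t))\ \text{ a.e. in }[0,1],\quad x(0)=x_0,\quad g_1(x(1))=0 .
\end{aligned}
$$
Here $F$ is closed-valued and integrably bounded, and $g=(g_0,g_1):\mathbb R^n\to\mathbb R^m$ is locally Lipschitz. A solution $\bar x$ is a boundary trajectory: $g(\bar x(1))$ is not interior to the set of attainable values of $g$.

For $F$ Lipschitz in $x$, Zhu [28, Theorem 3.1] proved that a boundary trajectory satisfies the nonsmooth maximum principle for every Lipschitz parametrization of the convex hull $\operatorname{co}F$. Related results are due to Tuan [22] and Kaskosz [15]; see [10, 16] for their origins and [19] for a later development. In Zhu's theorem the adjoint inclusion comes from one vector field.

A second group of results uses the graph of the whole multifunction. It includes the Euler–Lagrange inclusion for $F$ with the maximum condition [7, 13, 25], and the Hamiltonian inclusions for nonconvex $F$ [7, 14, 24]. A recent controllability test based on tangents to the graph is given in [4]. Non-Lipschitz inclusions are treated in [17], without an adjoint equation, and by Sussmann [21], with a reference vector field.

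Our main result goes further in three respects.

* The adjoint inclusion may come from *any* Lipschitz multifunction $G\subset\operatorname{co}F$ that has $\bar x$ as a trajectory. It need not be single-valued, convex-valued or contained in $F$, and $F$ itself need only be measurable and lower semicontinuous in $x$.
* For each critical direction, the Euler–Lagrange inclusion holds with a directional normal cone, and the same adjoint arc satisfies a second maximum condition. When $\operatorname{co}F$ is Lipschitz, this maximum is taken over the derivative of $\operatorname{co}F$.
* Each continuous variation, of any order, gives an additional inequality for the endpoint multiplier.

To our knowledge the first two statements are new even for Lipschitz $F$, as is their combination with the third. The closest precedent we know for the second maximum condition is the pointwise second-order principle of Frankowska, Hoehener and Tonon [9]. Directional normal cones come from mathematical programming [3], and higher-order variations have been used in [1, 8, 20], among many other works.

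As in [28], transversality is stated with Warga's derivate containers. We do not treat unbounded velocity sets, state constraints, or limiting normal cones to arbitrary closed target sets, all of which occur in the second group of results.

The proof runs as follows. We use the points $(y,v)$ of the graph of $G$ as control values, relax them, and penalize the distance from $y$ to the state. This is a form of Clarke's decoupling idea [6]. The penalized functional is smooth. If it has a stationary point with a non-negligible residual, that point supplies an approximate multiplier. Otherwise a descent procedure gives approximate trajectories that depend continuously on the prescribed endpoint. A continuous relaxation argument in the spirit of [12] and a fixed point argument in the spirit of [27] then give exact trajectories of $F$.

Section 2 contains definitions. The main theorem is stated and proved in Section 3, apart from two lemmas proved in Section 4. Section 5 compares it with earlier conditions, and Section 6 treats localization in $W^{1,1}$.

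## 2 Preliminaries

We write $B$ for the closed unit ball, $p\cdot v$ for the inner product, and $|A|=\sup_{a\in A}|a|$. For real $s$, $s^\pm=\max\{\pm s,0\}$. The uniform and $L^1$ norms on $[0,1]$ are $\|\cdot\|$ and $\|\cdot\|_1$. The set $V\subset\mathbb R^n$ is open and contains $x_0$.

### 2.1 Multifunctions and Relaxed Controls

Multifunctions on $[0,1]\times V$ have nonempty compact values in $\mathbb R^n$. Such a multifunction $G$ is *Lipschitz* if it is measurable in $t$ and, for some integrable $k$,
$$G(t,x)\subset G(t,y)+k(t)|x-y|B\qquad\text{for all }x,y\in V .$$

Let $U$ be a measurable multifunction on $[0,1]$ with nonempty compact values in a Euclidean space. The set $\mathcal S(U)$ of relaxed controls consists of the measurable families of probability measures $\sigma(t)$ on $U(t)$. Put
$$[\psi]_\sigma(t)=\int\psi(t,u)\,\sigma(t)(du).$$
In the weak star topology $\mathcal S(U)$ is convex, compact and metrizable. The map $\sigma\mapsto\int_0^1[\psi]_\sigma\,dt$ is continuous whenever $\psi$ is measurable in $t$, continuous in $u$, and integrably bounded on $U(t)$. See [26, Chapter IV]; division by $1+|U(t)|$ reduces the matter to subsets of a fixed ball.

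### 2.2 Differential Inclusions

Let $S_F$ be the set of absolutely continuous $x:[0,1]\to V$ with $x(0)=x_0$ and $\dot x(t)\in F(t,x(t))$ a.e. We call $F$ *locally $g$-controllable* at $\bar x\in S_{\operatorname{co}F}$ if
$$g(\bar x(1))\in\operatorname{int}\{g(x(1)):x\in S_F,\ \|x-\bar x\|\le r\}\qquad\text{for every }r>0 .$$
The Hamiltonian is $H(t,x,p)=\max\{p\cdot v:v\in F(t,x)\}$.

### 2.3 Generalized Derivatives

A compact set $\Lambda$ of $m\times n$ matrices is a *derivate container* of $g$ at $a$ if there are $C^1$ maps $g^i:\mathbb R^n\to\mathbb R^m$, converging to $g$ uniformly near $a$, such that
$$\operatorname{dist}(Dg^i(x),\Lambda)\to0\qquad\text{as }i\to\infty,\ x\to a .$$
Warga's containers $\Lambda g(a)$ [27, 28] have this property. In particular, so does Clarke's generalized Jacobian $\partial g(a)$.

For Lipschitz $G$, let $N_G(t,x,v)$ be the limiting normal cone to the graph of $G(t,\cdot)$ at $(x,v)$. It consists of the limits of Fréchet normals at points converging to $(x,v)$. We use three standard facts [5, 18].

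* The map $N_G(t,\cdot,\cdot)$ has closed graph.
* If a locally Lipschitz $\psi$ has a local maximum on the graph at $(x,v)$, then $\partial\psi(x,v)$ meets $N_G(t,x,v)$.
* If $G=\{f\}$ is single-valued, then
$$\operatorname{co}\{q:(q,p)\in N_G(t,x,f(t,x))\}=-\partial_xf(t,x)^\top p. \tag{1}$$

Along $\bar x\in S_G$, the *derivative* of $G$ in the direction $\xi$ is
$$DG(t,\xi)=\{w:\operatorname{dist}(\dot{\bar x}(t)+\rho w,\,G(t,\bar x(t)+\rho\xi))=o(\rho)\text{ as }\rho\downarrow0\}.$$
The *directional normal cone* $N_G(t;\xi)$ consists of the limits of elements of $N_G(t,\bar x(t)+\rho_i\xi_i,v_i)$, where $\rho_i\downarrow0$, $\xi_i\to\xi$ and $v_i\to\dot{\bar x}(t)$.

### 2.4 Extremality

Fix $\bar x\in S_{\operatorname{co}F}$ and a derivate container $\Lambda$ of $g$ at $\bar x(1)$. Write $\bar g=g(\bar x(1))$.

A *reference pair* consists of Lipschitz multifunctions $G\subset K\subset\operatorname{co}F$ with $K$ convex-valued and $\bar x\in S_G$. Given $G$, one may always take $K=\operatorname{co}G$. One may take $K=\operatorname{co}F$ if the latter is Lipschitz.

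A *process* is a triple $\pi=(x,v,\lambda)$. Here $x:[0,1]\to V$ is absolutely continuous with $x(0)=x_0$, $v$ is a measurable selection of $G(\cdot,x(\cdot))$, and $\lambda:[0,1]\to[0,1]$ is measurable. Its *defect* is
$$\Delta(\pi)=\int_0^1\operatorname{dist}\big(\dot x,\ (1-\lambda)v+\lambda K(t,x)\big)\,dt .$$
Thus a process of defect zero follows $G$, with a share $\lambda$ of its velocity taken from $K$. Processes are metrized by the $L^1$ distance between the triples $(\dot x,v,\lambda)$. Put $\bar\pi=(\bar x,\dot{\bar x},0)$.

**Definition 2.4.1.** A *variation* $\mathcal V$ consists of a compact convex set $\Theta\subset\mathbb R^m$ containing $0$, positive numbers $\rho_j\to0$, and processes $\pi_{j,\theta}=(x_{j,\theta},v_{j,\theta},\lambda_{j,\theta})$ depending continuously on $\theta\in\Theta$, such that, uniformly in $\theta$,
$$\pi_{j,\theta}\to\bar\pi,\qquad\Delta(\pi_{j,\theta})=o(\rho_j),\qquad g(x_{j,\theta}(1))=\bar g+\rho_j\theta+o(\rho_j).$$
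A function $d\in L^1$ is *feasible along $\mathcal V$* if
$$\sup_{\theta\in\Theta}\int_0^1\operatorname{dist}\big(\dot x_{j,\theta}+\rho_jd,\ K(t,x_{j,\theta})\big)\,dt=o(\rho_j).$$
The cone $N_{\mathcal V}(t)$ consists of the limits of elements of $N_G(t,y_i,v_i)$, where $v_i\to\dot{\bar x}(t)$ and $|y_i-x_{j_i,\theta_i}(t)|=o(\rho_{j_i})$ for some $j_i\to\infty$ and $\theta_i\in\Theta$.

Always $N_{\mathcal V}(t)\subset N_G(t,\bar x(t),\dot{\bar x}(t))$. The distance from $x_{j,\theta}$ to $\bar x$ may be much larger than $\rho_j$, so variations of every order are allowed.

**Definition 2.4.2.** A *multiplier* for $\mathcal V$ consists of $l\in\mathbb R^m$, $h\in\Lambda$ and an absolutely continuous $p$ such that

1. $|l|=1$ and $p(1)=h^\top l$;
2. $\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in N_{\mathcal V}(t)\}$ a.e.;
3. $p(t)\cdot\dot{\bar x}(t)=H(t,\bar x(t),p(t))$ a.e.;
4. $p(t)\cdot d(t)\le0$ a.e., for each $d$ feasible along $\mathcal V$;
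5. $l\cdot\theta\le0$ for all $\theta\in\Theta$.

## 3 Main Results

From now on $g$ is locally Lipschitz, $\bar x$ and $\Lambda$ are as in Section 2.4, and $F$ has the following properties.

**(H1)** For each $v$, the function $(t,x)\mapsto\operatorname{dist}(v,F(t,x))$ is Lebesgue$\,\otimes\,$Borel measurable.

**(H2)** $F(t,\cdot)$ is lower semicontinuous for every $t$.

**(H3)** $|F(t,x)|\le k(t)$ for some integrable $k$.

**Theorem 3.1.** *Either $F$ is locally $g$-controllable at $\bar x$, or every variation of every reference pair has a multiplier.*

We draw some consequences before giving the proof.

**Corollary 3.1.1.** *Suppose that $F$ is not locally $g$-controllable at $\bar x$. For every Lipschitz $G\subset\operatorname{co}F$ with $\bar x\in S_G$, there is $(l,h,p)$ satisfying conditions 1 and 3 and*
$$\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in N_G(t,\bar x(t),\dot{\bar x}(t))\}\quad\text{a.e.} \tag{2}$$

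*Proof.* Take $K=\operatorname{co}G$, $\Theta=\{0\}$, $\rho_j=1/j$ and $\pi_{j,0}=\bar\pi$. $\square$

**Remark.** Let $f(t,x,u)$ be a Lipschitz parametrization of $\operatorname{co}F$, and let the control $\bar u$ generate $\bar x$. By (1), the choice $G(t,x)=\{f(t,x,\bar u(t))\}$ gives [28, Theorem 3.1], with nontriviality expressed by $l\ne0$. The additional requirement $p\not\equiv0$ made there is automatic if every $h\in\Lambda$ has rank $m$. It cannot be imposed in general, as a constant $g$ shows.

If $F$ is Lipschitz and $\bar x\in S_F$, the choice $G=F$ gives the Euler–Lagrange inclusion of [13, 25]. The choice $G=\operatorname{co}F$ gives the partially convexified Hamiltonian inclusion, by dualization [23, Section 7.6].

An absolutely continuous $\xi$ is a *critical direction* for $(G,K)$ if
$$\xi(0)=0,\qquad\dot\xi=u+\mu(w-\dot{\bar x}),\qquad g(\bar x(1)+\rho\xi(1))=\bar g+o(\rho)\ \text{ as }\rho\downarrow0 .$$
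Here $\mu\ge0$ is a constant, $u$ is an integrable selection of $DG(t,\xi(t))$, and $w$ is a measurable selection of $K(t,\bar x(t))$.

**Corollary 3.1.2.** *Suppose that $F$ is not locally $g$-controllable at $\bar x$. For every reference pair and every critical direction $\xi$, there is $(l,h,p)$ satisfying conditions 1 and 3 and, for almost all $t$,*
$$\dot p(t)\in\operatorname{co}\{q:(q,p(t))\in N_G(t;\xi(t))\},$$
$$p(t)\cdot\dot\xi(t)=\max\{p(t)\cdot w':w'\in DK(t,\xi(t))\}. \tag{3}$$

*Proof.* For small $\rho>0$ put $x_\rho=\bar x+\rho\xi$ and $\lambda_\rho=\mu\rho$. Choose measurably a point $v_\rho(t)\in G(t,x_\rho(t))$ nearest to $\dot{\bar x}(t)+\rho u(t)$. Then $|v_\rho-\dot{\bar x}-\rho u|/\rho$ tends to $0$ a.e. and is bounded by $|u|+k\|\xi\|$, where $k$ is a Lipschitz constant for $G$ and $K$. The integrand of the defect is at most
$$|v_\rho-\dot{\bar x}-\rho u|+\mu\rho|v_\rho-\dot{\bar x}|+\mu\rho^2k\|\xi\| .$$
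This is $o(\rho)$ both a.e. and in $L^1$. Hence $\dot\xi(t)\in DK(t,\xi(t))$ a.e., and any sequence of small $\rho_j\downarrow0$ defines a variation with $\Theta=\{0\}$ and $N_{\mathcal V}(t)\subset N_G(t;\xi(t))$. Take a multiplier for it.

If $w'$ is an integrable selection of $DK(t,\xi(t))$, then $w'-\dot\xi$ is feasible, by dominated convergence. Thus $p\cdot w'\le p\cdot\dot\xi$ a.e. The multifunction $t\mapsto DK(t,\xi(t))$ has measurable graph. If (3) failed on a set of positive measure, we could select a bounded violating $w'$ on a subset of positive measure and extend it by $\dot\xi$, a contradiction. $\square$

For a $C^1$ parametrization $f$ of $\operatorname{co}F$, with $G$ as in the Remark and $K=\operatorname{co}F$, (3) implies
$$p\cdot f_x(t,\bar x,u')\xi\le p\cdot f_x(t,\bar x,\bar u)\xi\qquad\text{whenever }f(t,\bar x,u')=\dot{\bar x}.$$
One adjoint arc therefore compares all controls that generate $\bar x$, whereas [28] tests them separately.

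**Corollary 3.1.3.** *Suppose that $F$ is not locally $g$-controllable at $\bar x$. Let $s\mapsto\pi_s=(x_s,v_s,\lambda_s)$, $0\le s\le1$, be a continuous curve of processes of a reference pair with $\pi_0=\bar\pi$. Assume that, for some $\gamma>0$,*
$$\Delta(\pi_s)=o(s^\gamma),\qquad g(x_s(1))=\bar g+s^\gamma\theta_0+o(s^\gamma).$$
*Then there is $(l,h,p)$ satisfying conditions 1 and 3, inclusion (2), and $l\cdot\theta_0\le0$.*

*Proof.* We may assume $\theta_0\ne0$. Take $\Theta=[0,1]\theta_0$, $\rho_j=1/j$, and $\pi_{j,\tau\theta_0}=\pi_s$ with $s=(\tau/j)^{1/\gamma}$. $\square$

**Corollary 3.1.4.** *Let $\bar x\in S_F$ be a local solution of $\mathcal P$ in the uniform norm. Then every variation of every reference pair has a multiplier whose cost component satisfies $l_0\le0$.*

*Proof.* Add a state $x_{n+1}$ with $x_{n+1}(0)=0$. Replace $F,G,K,g_0$ by $F\times[0,1]$, $G\times\{0\}$, $K\times\{0\}$ and $g_0+x_{n+1}$. The new inclusion is not locally controllable at $(\bar x,0)$. Variations and feasible functions lift with last component zero. In a multiplier, $p_{n+1}$ is constant and equals $l_0$, and condition 3 forces $l_0\le0$. $\square$

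The proof of Theorem 3.1 uses two lemmas. Let $\Omega$ be a compact metric space. Call a continuous $J:\Omega\times\mathcal S(U)\to\mathbb R$ *smooth* if
$$J(\omega,\sigma+s(\tau-\sigma))=J(\omega,\sigma)+sJ'(\omega,\sigma,\tau)+o(s)\qquad(s\downarrow0)$$
uniformly in $(\omega,\sigma,\tau)$, where $J'$ is continuous and is affine in $\tau$. The point $(\omega,\sigma)$ is *stationary* if $J'(\omega,\sigma,\tau)\ge0$ for all $\tau$.

**Lemma 3.2.** *Let $J_0,J_1$ be smooth and let $R,c_0\in\mathbb R$. Suppose that a continuous $\sigma_0:\Omega\to\mathcal S(U)$ satisfies $J_1(\omega,\sigma_0(\omega))\le R$ for all $\omega$. Then at least one of the following holds.*

*(i) Some point with $J_1\le R$ and $J_0\ge c_0$ is stationary for a convex combination of $J_0$ and $J_1$.*

*(ii) There is a continuous $\sigma:\Omega\to\mathcal S(U)$ with $J_1(\omega,\sigma(\omega))\le R$ and $J_0(\omega,\sigma(\omega))<c_0$ for all $\omega$.*

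**Lemma 3.3.** *Let the continuous functions $a_\omega:[0,1]\to V$, $X_\omega:[0,1]\to\mathbb R^n$ and $\psi_\omega:[0,1]\to\mathbb R$ depend continuously on $\omega\in\Omega$ in the uniform norm. Suppose that for each $\omega$ some measurable selection $u$ of $\operatorname{co}F(\cdot,a_\omega(\cdot))$ satisfies*
$$\Big|x_0+\int_0^tu\,ds-X_\omega(t)\Big|<\psi_\omega(t)\qquad\text{for all }t. \tag{4}$$
*Then there are selections $u_\omega$ of $F(\cdot,a_\omega(\cdot))$ that satisfy (4) and depend continuously on $\omega$ in $L^1$.*

**Proof of Theorem 3.1.** Assume that, for some $r>0$,
$$\bar g\notin\operatorname{int}\{g(x(1)):x\in S_F,\ \|x-\bar x\|\le r\}. \tag{5}$$
Decrease $r$ so that $\bar x(t)+rB\subset V$ for all $t$, and so that on $\bar x(1)+rB$ the map $g$ is $L$-Lipschitz and $g^i\to g$ uniformly. Fix a reference pair and a variation. Enlarge $k$ so that $k\ge1$ and $k$ is a Lipschitz constant for $G$ and $K$. Put
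$$\kappa=\|k\|_1,\qquad M=2(|\Lambda|+2)e^\kappa .$$

Let $d_1,d_2,\dots$ enumerate functions of two kinds. Those of the first kind form an $L^1$-dense subset of the feasible functions. Those of the second kind are the functions $w-\dot{\bar x}$, where $w$ runs through a countable, pointwise dense family of measurable selections of $F(\cdot,\bar x(\cdot))$.

In Steps 1–4 we fix an integer $\nu\ge2$ and construct an approximate multiplier. Put
$$\alpha=\frac1\nu,\qquad c=\frac{\alpha^2}{16(L+1)e^\kappa},\qquad\beta=\frac{c}{4(1+\kappa)},\qquad D(t)=\{0,d_1(t),\dots,d_\nu(t)\}.$$
Choose $r_\nu\in(0,\min\{r,\alpha\}]$ such that $\operatorname{dist}(Dg^i,\Lambda)\le\alpha$ on $\bar x(1)+r_\nu B$ for all large $i$.

*Step 1. Choice of scale.* For an index $j$, write $\varepsilon=\beta\rho_j$ and $(x_\theta,v_\theta,\lambda_\theta)=\pi_{j,\beta\theta}$ for $\theta\in\Theta$. We claim that $j\ge\nu$ can be chosen so that $\rho_j\le1$ and the following hold for all $\theta$. First,
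$$\|\dot x_\theta-\dot{\bar x}\|_1+\|v_\theta-\dot{\bar x}\|_1+\|\lambda_\theta\|_1+2\varepsilon\le r_\nu,\qquad|g(x_\theta(1))-\bar g-\varepsilon\theta|\le c\varepsilon. \tag{6}$$
Second, there is $e_\theta\ge0$ with $\|e_\theta\|_1\le c\varepsilon/2$ such that
$$\operatorname{dist}\big(\dot x_\theta+(1-\lambda_\theta)(v-v_\theta+\varepsilon d),\ \operatorname{co}F(t,a)\big)\le e_\theta+k|y-a|+\beta|v-v_\theta| \tag{7}$$
for almost all $t$ and all $y\in V$, $v\in G(t,y)$, $d\in D(t)$ and $a\in x_\theta(t)+\varepsilon B$.

Condition (6) holds for large $j$ by Definition 2.4.1. To obtain (7), let $\operatorname{dist}_a$ denote the distance to $\operatorname{co}F(t,a)$, a convex function. Put $b=\dot x_\theta+(1-\lambda_\theta)(v-v_\theta)$, and let $e^0_\theta$ be the integrand of the defect. The point $b$ is within $e^0_\theta$ of $(1-\lambda_\theta)v+\lambda_\theta K(t,x_\theta)$. Since $K$ is Lipschitz and convex-valued,
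$$\operatorname{dist}_a(b)\le e^0_\theta+\varepsilon k\lambda_\theta+k|y-a| .$$
The first two terms have integral $o(\varepsilon)$ as $j\to\infty$, uniformly in $\theta$.

For $0<\gamma\le\beta$, the identity
$$b+\varepsilon d=(1-\gamma)b+\gamma(\dot x_\theta+\varepsilon d/\gamma)+\gamma(b-\dot x_\theta)$$
gives
$$\operatorname{dist}_a(b+\varepsilon d)\le\operatorname{dist}_a(b)+\gamma\operatorname{dist}_a(\dot x_\theta+\varepsilon d/\gamma)+\beta|v-v_\theta| .$$
If $d$ is of the first kind, take $\gamma=\beta$. The middle term is then at most
$$\beta\operatorname{dist}(\dot x_\theta+\rho_jd,K(t,x_\theta))+\beta k\varepsilon,$$
and the first summand has integral $o(\varepsilon)$.

If $d=w-\dot{\bar x}$ is of the second kind, take $\gamma=\varepsilon$. The middle term is then at most
$$\varepsilon|\dot x_\theta-\dot{\bar x}|+\varepsilon\sup\{\operatorname{dist}(w(t),F(t,a')):|a'-\bar x(t)|\le s_j\},$$
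where $s_j=\varepsilon+\sup_\theta\|x_\theta-\bar x\|\to0$. The supremum is measurable in $t$ by (H1) and the measurable projection theorem. It is at most $2k$ and tends to $0$ by (H2). So this bound also has integral $o(\varepsilon)$.

Finally, $b+(1-\lambda_\theta)\varepsilon d$ lies between $b$ and $b+\varepsilon d$. Thus (7) holds with $e_\theta$ equal to $\beta k\varepsilon$ plus finitely many functions whose integrals are $o(\varepsilon)$ uniformly in $\theta$. Since $\beta\kappa\le c/4$, the claim follows.

Fix such a $j$, and define $R$, $\delta$ and $c_0$ by
$$R=\alpha^2\varepsilon,\qquad(4+\kappa+M\kappa)\delta=c\varepsilon/4,\qquad c_0=(1+M\kappa)\delta .$$
Choose $\hat g=g^i$ such that $|\hat g-g|\le\delta$ and $\operatorname{dist}(D\hat g,\Lambda)\le\alpha$ on $\bar x(1)+r_\nu B$. On any Euclidean space put $\varphi(a)=\sqrt{\delta^2+|a|^2}-\delta$. Then $\varphi\ge0$ and $|a|-\delta\le\varphi(a)\le|a|$.

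*Step 2. An auxiliary problem.* Let
$$U(t)=\{(y,v,d,\eta):|y-\bar x(t)|\le r,\ v\in G(t,y),\ d\in D(t),\ \eta\in\Theta\}.$$
This multifunction is measurable and compact-valued. Let $Z=RB\subset\mathbb R^m$. For $(z,\theta)\in Z\times\Theta$ and $\sigma\in\mathcal S(U)$ define
$$X(t)=x_\theta(t)+\int_0^t(1-\lambda_\theta)[v-v_\theta+\varepsilon d]_\sigma\,ds,\qquad\eta_\sigma=\int_0^1[\eta]_\sigma\,dt\in\Theta,$$
$$E=\hat g(X(1))-\hat g(x_\theta(1))+\varepsilon\eta_\sigma-z,\qquad P=\int_0^1k\,[\varphi(X(t)-y)]_\sigma\,dt,$$
$$C=\int_0^1\big[\,|v-v_\theta|+\varepsilon|d|+\varepsilon|\eta|\,\big]_\sigma\,dt,\qquad J_0=\varphi(E)+MP,\qquad J_1=J_0+\alpha C .$$

The integrands defining $X$ and $C$ depend continuously on $\theta$ in the norm $\int_0^1\sup_{U(t)}|\cdot|\,dt$. Hence $X$ (in the uniform norm), $\eta_\sigma$ and $C$ are jointly continuous in $(\theta,\sigma)$. They are affine in $\sigma$, the map $\hat g$ is $C^1$, and $\nabla\varphi$ is bounded and Lipschitz. It follows that $J_0$ and $J_1$ are smooth.

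The Dirac control at $(x_\theta(t),v_\theta(t),0,0)$ depends continuously on $\theta$ and gives $J_1=\varphi(z)\le R$. So Lemma 3.2 applies with $\Omega=Z\times\Theta$. Note that
$$J_1\le R\quad\Longrightarrow\quad\|X-x_\theta\|\le C\le\alpha\varepsilon. \tag{8}$$

*Step 3. Alternative (ii) contradicts (5).* Let $\sigma=\sigma(z,\theta)$ be as in (ii). Then
$$|E|\le c_0+\delta,\qquad\int_0^1k\,[\,|X-y|\,]_\sigma\,dt\le c_0+\kappa\delta\le c\varepsilon/4. \tag{9}$$
Let $\mathcal X$ be the set of absolutely continuous $x:[0,1]\to\mathbb R^n$ with $x(0)=x_0$ and $|\dot x|\le k$. It is convex and compact in the uniform norm.

For $\omega=(z,\theta,x)\in Z\times\Theta\times\mathcal X$, let $a_\omega(t)$ be the projection of $x(t)$ onto $x_\theta(t)+\varepsilon B$. By (8) this ball contains $X(t)$, so $|a_\omega-X|\le|x-X|$. Average (7) with respect to $\sigma(t)$ and use (8) and (9). This gives
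$$\int_0^t\operatorname{dist}(\dot X,\operatorname{co}F(s,a_\omega))\,ds\le c\varepsilon+\int_0^tk|x-X|\,ds .$$
By Lemma 3.3 there are selections $u_\omega$ of $F(\cdot,a_\omega(\cdot))$, continuous in $\omega$, with
$$\Big|x_0+\int_0^tu_\omega\,ds-X(t)\Big|<2c\varepsilon+\int_0^tk|x-X|\,ds. \tag{10}$$

Let $|\zeta|\le R/2$, and let $\Pi$ be the projection onto $Z$. By Schauder's theorem, the map
$$(z,\theta,x)\mapsto\Big(\Pi\big(z+\zeta+\bar g-g(a_\omega(1))\big),\ \eta_{\sigma(z,\theta)},\ x_0+\int_0^{\cdot}u_\omega\,ds\Big)$$
has a fixed point. At this point, (10) and Gronwall's lemma give
$$\|x-X\|\le2c\varepsilon e^\kappa=\frac{R}{8(L+1)} .$$
With (8) this yields $\|x-x_\theta\|\le\varepsilon$. Therefore $a_\omega=x$, $x\in S_F$ and $\|x-\bar x\|\le r$. Since $\theta=\eta_\sigma$, (6) and (9) imply
$$|g(x(1))-\bar g-z|\le L\|x-X\|+|E|+2\delta+c\varepsilon\le R/8+2c\varepsilon<R/2 .$$
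The argument of $\Pi$ thus lies in $Z$, and the fixed point equation says that $g(x(1))=\bar g+\zeta$. As $\zeta$ was arbitrary, this contradicts (5).

*Step 4. Alternative (i) gives an approximate multiplier.* We now have a point $(z,\theta,\sigma)$ with $J_1\le R$ and $J_0\ge c_0$ that is stationary for $J_0+\alpha'C$, for some $\alpha'\in[0,\alpha]$. Define
$$l=-\nabla\varphi(E),\qquad h=D\hat g(X(1)),\qquad q(t,y)=Mk(t)\nabla\varphi(X(t)-y),$$
$$p(t)=h^\top l-\int_t^1[q]_\sigma\,ds .$$
Then $|l|\le1$, and $\operatorname{dist}(h,\Lambda)\le\alpha$ by (6) and (8).

Let $Y$ be the change in $X$ when $\sigma$ is replaced by $\tau$. It contributes
$$-p(1)\cdot Y(1)+\int_0^1\dot p\cdot Y\,dt=-\int_0^1p\cdot\dot Y\,dt$$
to the derivative of $J_0+\alpha'C$. The whole derivative is therefore $\int_0^1([\mathcal H]_\sigma-[\mathcal H]_\tau)\,dt$, where
$$
\begin{aligned}
\mathcal H={}&\big\{(1-\lambda_\theta)p\cdot v-\alpha'|v-v_\theta|-Mk\varphi(X-y)\big\}\\
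&+\varepsilon\big\{(1-\lambda_\theta)p\cdot d-\alpha'|d|\big\}+\varepsilon\big\{l\cdot\eta-\alpha'|\eta|\big\}.
\end{aligned}
$$
Take for $\tau$ a measurable selection of the maximizers of $\mathcal H$ on $U(t)$. Stationarity shows that $\sigma(t)$ is concentrated on these maximizers for almost all $t$. Each of the three expressions in braces is then maximized separately.

Let $(y,v)$ maximize the first. If $y\ne X(t)$, move $y$ a distance $s$ toward $X(t)$, and move $v$ by at most $ks$ so as to stay on the graph of $G$. The new point is admissible because $|X(t)-\bar x(t)|\le r-\varepsilon$. Letting $s\downarrow0$ gives
$$|q(t,y)|\le k(t)(|p(t)|+1),$$
which is trivial if $y=X(t)$. Hence $|\dot p|\le k(|p|+1)$, and Gronwall's lemma gives
$$|p|+1\le M/2,\qquad|\dot p|\le Mk/2. \tag{11}$$
Consequently $|\nabla\varphi(X(t)-y)|\le1/2$, which implies $|X(t)-y|\le\delta$.

In particular, the constraint $|y-\bar x(t)|\le r$ is inactive, and $(y,v)$ is a local maximizer on the graph of $G(t,\cdot)$. Thus, for $\sigma(t)$-almost all $(y,v)$,
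$$\big(q(t,y),(1-\lambda_\theta)p(t)\big)\in N_G(t,y,v)+\{0\}\times\alpha B,\qquad|y-x_\theta(t)|\le2\alpha\rho_j. \tag{12}$$
Also $P\le\kappa\delta$. Since $J_0\ge c_0$, we get $|E|\ge\varphi(E)\ge\delta$, and so
$$1/2\le|l|\le1. \tag{13}$$

Maximality in the second and third expressions gives
$$(1-\lambda_\theta)p\cdot d_i\le\alpha|d_i|+M[\,|d|\,]_\sigma,\qquad l\cdot\theta'\le\alpha|\theta'|+[\,|\eta|\,]_\sigma$$
for $i\le\nu$ and $\theta'\in\Theta$. Integrating and using (8), we obtain
$$\int_0^1\big((1-\lambda_\theta)p\cdot d_i\big)^+dt\le\alpha(\|d_i\|_1+M),\qquad l\cdot\theta'\le\alpha(|\Theta|+1). \tag{14}$$

*Step 5. Passage to the limit.* Attach the index $\nu$ to the objects of Step 4 and let $\nu\to\infty$. By (6), (8), (11) and (13), along a subsequence:

* $p_\nu\to p$ uniformly and $\dot p_\nu\to\dot p$ weakly in $L^1$;
* $l_\nu\to l\ne0$ and $h_\nu\to h\in\Lambda$;
* $\lambda_\nu\to0$ and $s_\nu:=[\,|v-\dot{\bar x}|\,]_{\sigma_\nu}\to0$ almost everywhere.

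Clearly $p(1)=h^\top l$. From (14) we get condition 5 and $p\cdot d_i\le0$ a.e. for every $i$. The functions of the first kind give condition 4. Those of the second kind give condition 3, since $\dot{\bar x}(t)\in\operatorname{co}F(t,\bar x(t))$.

It remains to prove condition 2. Fix $t$ outside the exceptional null sets. Let $Q_\nu$ be the set of values $q_\nu(t,y)$ for which some $(y,v)$ satisfies (12) and $|v-\dot{\bar x}(t)|\le\sqrt{s_\nu(t)}$. By Chebyshev's inequality, such pairs have $\sigma_\nu(t)$-measure at least $1-\sqrt{s_\nu(t)}$.

Let $Q$ be the set of cluster points of sequences $q_\nu\in Q_\nu$. Since $|q_\nu(t,\cdot)|\le Mk(t)$, the set $Q$ is nonempty and compact, and $\sup_{q\in Q_\nu}\operatorname{dist}(q,Q)\to0$. By (12), $Q\times\{p(t)\}\subset N_{\mathcal V}(t)$. Moreover,
$$\operatorname{dist}(\dot p_\nu(t),\operatorname{co}Q)\le\sup_{q\in Q_\nu}\operatorname{dist}(q,Q)+2Mk(t)\sqrt{s_\nu(t)}\to0 .$$
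By Mazur's lemma, suitable convex combinations of the tails of $(\dot p_\nu)$ converge to $\dot p$ almost everywhere. Hence $\dot p(t)\in\operatorname{co}Q$ for almost all $t$. Dividing $l$ and $p$ by $|l|$ completes the proof. $\square$

## 4 Existence of Continuous Controls and Selections

**Proof of Lemma 3.2.** Suppose that (i) fails, and let $W$ be the compact set $\{J_1\le R,\ J_0\ge c_0\}$. If $W$ is empty, take $\sigma=\sigma_0$.

Otherwise, for $(\omega,\sigma)\in W$, consider the convex set
$$\{(J_0'(\omega,\sigma,\tau),J_1'(\omega,\sigma,\tau)):\tau\in\mathcal S(U)\}.$$
It meets the open negative quadrant, since otherwise separation would give (i). By compactness there are $\gamma>0$ and finitely many $\tau_i$ such that the continuous functions
$$\chi_i(\omega,\sigma)=\big(-\gamma-\max\{J_0'(\omega,\sigma,\tau_i),J_1'(\omega,\sigma,\tau_i)\}\big)^+$$
have a sum $\chi$ that is positive on $W$. For small $s>0$ define
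$$T(\omega,\sigma)=\sigma+s\sum_i\chi_i(\omega,\sigma)(\tau_i-\sigma)\in\mathcal S(U).$$
Where $\chi>0$, this is a step of length $s\chi$ toward $\sum_i\chi_i\tau_i/\chi$, and both derivatives in that direction are at most $-\gamma$. We can therefore fix $s$ so that, everywhere,
$$J_\iota(\omega,T(\omega,\sigma))\le J_\iota(\omega,\sigma)-\tfrac12\gamma s\chi(\omega,\sigma),\qquad\iota=0,1 .$$

The maps $\sigma_{\nu+1}(\omega)=T(\omega,\sigma_\nu(\omega))$ are continuous and keep $J_1\le R$. If $J_0(\omega,\sigma_\nu(\omega))\ge c_0$, then all earlier iterates lie in $W$, so $J_0$ has decreased by at least $\frac12\nu\gamma s\min_W\chi$. Since $J_0$ is bounded, for large $\nu$ this happens for no $\omega$. Thus (ii) holds. $\square$

For Lemma 3.3 we use two known results. A subset of $L^1$ is *decomposable* if it is stable under patching two of its elements along a measurable set.

* Fryszkowski's theorem [11]: a lower semicontinuous multifunction from a compact metric space into $L^1([0,1],\mathbb R^n)$ with nonempty closed decomposable values has a continuous selection.
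* Aumann's theorem [2]: a measurable, integrably bounded, closed-valued multifunction on an interval has the same set-valued integral as its convex hull.

**Proof of Lemma 3.3.** Let $\Phi(\omega)\subset L^1$ be the set of measurable selections of $F(\cdot,a_\omega(\cdot))$. It is nonempty, closed and decomposable. If $u\in\Phi(\omega)$ and $\omega'\to\omega$, then
$$\operatorname{dist}(u,\Phi(\omega'))=\int_0^1\operatorname{dist}(u(t),F(t,a_{\omega'}(t)))\,dt\to0$$
by (H2) and (H3). So $\Phi$ is lower semicontinuous.

Fix $\omega_0$. Aumann's theorem, applied on the intervals of a fine partition, gives $u_0\in\Phi(\omega_0)$ satisfying (4). Replacing $\Phi(\omega_0)$ by $\{u_0\}$ preserves lower semicontinuity. Hence $\Phi$ has a continuous selection through $u_0$, and this selection satisfies (4) near $\omega_0$.

By compactness we obtain finitely many continuous selections $u^i_\omega$ and a continuous partition of unity $\chi_i$ such that $u^i_\omega$ satisfies (4) wherever $\chi_i(\omega)>0$. Then $\sum_i\chi_i(\omega)u^i_\omega$ satisfies (4), with a positive margin that is uniform on $\Omega\times[0,1]$.

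Divide $[0,1]$ into $\nu$ equal intervals. Divide each of them into consecutive pieces of relative lengths $\chi_i(\omega)$, and let $A_i^\nu(\omega)$ be the union of the $i$-th pieces. Then
$$u_\omega=\sum_i\mathbf 1_{A_i^\nu(\omega)}u^i_\omega$$
is a continuous selection of $\Phi$.

The linear maps $u\mapsto\int_0^t(\mathbf 1_{A_i^\nu(\omega)}-\chi_i(\omega))u\,ds$ have norm at most $1$ on $L^1$. On each continuous $u$ they tend to zero as $\nu\to\infty$, uniformly in $(\omega,t)$. They therefore do so uniformly on the compact set $\{u^i_{\omega'}:\omega'\in\Omega\}$. Thus $u_\omega$ satisfies (4) for all $\omega$ when $\nu$ is large. $\square$

## 5 Examples and Comments

In the examples $V$ is the open unit ball, $x_0=0$, $\bar x=0$, $g$ is linear and $\Lambda=\{Dg\}$. We say that $\bar x$ *passes the test for $G$* if some $(l,h,p)$ satisfies conditions 1 and 3 and inclusion (2).

The first example shows that a set-valued $G$ other than $F$ and $\operatorname{co}F$ can be indispensable.

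**Example 5.1.** Let $x=(y_1,y_2,z_1,z_2)$ and $g(x)=(z_1,z_2)$. Let $\chi$ vanish on $(-\infty,0]$, equal $2\cdot4^{-i}$ on $[4^{-i},2\cdot4^{-i}]$ for $i\in\mathbb Z$, and interpolate affinely in between. Then $\chi$ is Lipschitz and $\chi(s)\ge s^+$. On the consecutive quarters $I_1,\dots,I_4$ of $[0,1]$ put
$$F(t,x)=\begin{cases}\{-1,0,1\}\times\{0\}^3,&t\in I_1,\\ \{(0,0,-y_1^-+w\chi(y_1),\,-y_1^--w\chi(y_1)):w=\pm1\},&t\in I_2,\\ \{0\}\times\{-1,0,1\}\times\{-1,0\}^2,&t\in I_3,\\ \{(0,0,y_2^+,-y_2^-)\},&t\in I_4.\end{cases}$$
Denote the coordinate vectors by $\mathbf e_i$.

*The tests for $F$ and $\operatorname{co}F$ are passed.* Take $p\equiv\mathbf e_3$. On $I_1$ and $I_3$ we have $H(t,\cdot,p)\equiv0$, so $(0,p)$ is normal to the graph at the origin. On $I_2$ and $I_4$ there are points $x\to0$ near which $H(t,\cdot,p)$ is constant. There $(0,p)$ is normal at a maximizing velocity, and these velocities tend to $0$.

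*The test for every Lipschitz selection $f$ of $\operatorname{co}F$ with $f(t,0)=0$ is passed.* On $I_2$ the set $\partial_xf(t,0)$ contains the constant Jacobian $A_0$ of $f$ on $\{y_1<0\}$. Since $f_3+f_4=0$ on $\{y_1>0\}$, it also contains a matrix $A_1(t)$, measurable in $t$, whose last two rows sum to zero. For $s\in[0,1]$ solve
$$\dot\zeta=((1-s)A_0+sA_1(t))\zeta\ \text{ on }I_2,\qquad\zeta(1/4)=\mathbf e_1 .$$
The numbers $\zeta_3(1/2)$ and $\zeta_4(1/2)$ are positive for $s=0$ and have sum zero for $s=1$. So $\zeta_i(1/2)=0$ for some $s$ and some $i\in\{3,4\}$.

Let $p=\mathbf e_i$ on $[1/2,1]$, let $p$ solve the adjoint of this linear equation on $I_2$, and let $p$ be constant on $I_1$. Since $p\cdot\zeta$ is constant on $I_2$, we have $p_1=0$ on $I_1$, and condition 3 holds everywhere. On $I_1$, $I_3$ and $I_4$ the function $p\cdot f(t,\cdot)$ has an extremum at $0$, so (2) holds there too.

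*Another $G$ rules out $\bar x$.* Put $G=\{0\}$ on $I_1\cup I_3$ and $G=F$ on $I_4$. On $I_2$ put
$$G(t,x)=\{(0,0,-y_1^-+wy_1^+,\,-y_1^--wy_1^+):|w|\le1\}\subset\operatorname{co}F(t,x).$$
Suppose that the test is passed. Then $(p_3,p_4)\equiv l$ and $p_1(1/2)=0$. Condition 3 gives $p_1(1/4)=0$, $p_2(3/4)=0$ and $l_1,l_2\ge0$. On $I_4$, $-\dot p_2$ lies between $l_1$ and $l_2$, and $p_2(1)=0$. Hence $l=(1,0)$ or $l=(0,1)$.

The two cases are symmetric on $I_2$, so let $l=(1,0)$. Let $(q,p')$ be a Fréchet normal to the graph at $(x,v)$, with $(p_3',p_4')$ near $l$. Then $v$ maximizes $p'\cdot v$ on the segment $G(t,x)$, so $v=(0,0,y_1,-|y_1|)$. Varying $y_1$ in both directions along this selection gives $|q_1+p_3'|\le|p_4'|$. Thus (2) forces $\dot p_1=-1$ on $I_2$, contradicting $p_1(1/4)=p_1(1/2)$.

By Corollary 3.1.1, $F$ is locally $g$-controllable at $\bar x$. This is not detected by Zhu's theorem, for any parametrization, or by the Euler–Lagrange or Hamiltonian conditions.

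Next we show that Corollary 3.1.2 is stronger than all the tests of Corollary 3.1.1 together.

**Example 5.2.** Let $x=(y,z)\in\mathbb R\times\mathbb R^2$, $g(x)=z$, and
$$F(t,x)=\begin{cases}\{-1,0,1\}\times\{0\},&t\le1/2,\\ \{0\}\times\{w:|w|=y^+\},&t>1/2.\end{cases}$$
For any unit vector $l$, the arc $p\equiv(0,l)$ passes the test for *every* Lipschitz $G\subset\operatorname{co}F$ with $0\in S_G$. Indeed, $H(t,\cdot,p)\equiv0$ for $t\le1/2$, while $G(t,x)=\{0\}$ for $t>1/2$ and $y<0$.

Now take $G=\{0\}$ and $K=\operatorname{co}F$. The direction $\xi(t)=(\min\{t,1/2\},0)$ is critical, with $u=0$, $\mu=1$ and $w=\dot\xi$. For $t>1/2$ we have $\dot\xi=0$ and $DK(t,\xi(t))=\{0\}\times\frac12B$. The adjoint arc must be $p\equiv(0,l)$, so (3) reads $0=1/2$. Hence $F$ is locally $g$-controllable at $\bar x$.

**Example 5.3.** Condition 5 does not follow from the other four. Let $x=(y,z)\in\mathbb R^2$, $g(x)=z$, $F(x)=\{-1,0,1\}\times\{y^3\}$ and $G=K=\operatorname{co}F$. For small $\rho_j\downarrow0$, the trajectories
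$$x_{j,\theta}(t)=(st,\ s^3t^4/4),\qquad s=(4\rho_j\theta)^{1/3},\quad\theta\in[-1,1],$$
with $v=\dot x$ and $\lambda=0$, form a variation. The arc $p\equiv(0,1)$ satisfies conditions 1–4, but condition 5 forces $l=0$. So $F$ is locally $g$-controllable at $\bar x$.

The same pair and variation prove this for $F(x)=\{-1,0,1\}\times\{y^3\pm|y|^{1/2}\}$, whose convex hull has no Lipschitz parametrization.

## 6 Extension

When $G$ is contained in $F$ itself, Corollary 3.1.1 can be localized in $W^{1,1}$.

**Theorem 6.1.** *Assume (H1)–(H3). Let $G\subset F$ be Lipschitz with $\bar x\in S_G$, and suppose that for some $r>0$*
$$\bar g\notin\operatorname{int}\{g(x(1)):x\in S_F,\ \|\dot x-\dot{\bar x}\|_1\le r\}.$$
*Then there is $(l,h,p)$ satisfying conditions 1 and 3 and inclusion (2).*

*Proof.* Add a state $x_{n+1}$ with $x_{n+1}(0)=0$, and put
$$\tilde F(t,x,x_{n+1})=\{(v,|v-\dot{\bar x}(t)|):v\in F(t,x)\}.$$
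Define $\tilde G$ from $G$ in the same way. Then $\tilde F$ satisfies (H1)–(H3), and $\tilde G\subset\tilde F$ is Lipschitz. Along trajectories $x_{n+1}(1)=\|\dot x-\dot{\bar x}\|_1$, so $\tilde F$ is not locally $g$-controllable at $(\bar x,0)$.

Apply Corollary 3.1.1 with the container $\Lambda\times\{0\}$. Neither $g$ nor $\tilde G$ depends on $x_{n+1}$, so $p_{n+1}\equiv0$. Conditions 1 and 3 follow.

If $((q,0),(p',s))$ is a Fréchet normal to the graph of $\tilde G$ at a point above $(x,v)$, then
$$q\cdot(x'-x)+p'\cdot(v'-v)\le|s|\,|v'-v|+o(|x'-x|+|v'-v|)$$
for $(x',v')$ in the graph of $G$. That is, $(q,p')$ is an $|s|$-normal to this graph. Limits of $\epsilon$-normals at converging points, with $\epsilon\to0$, are limiting normals [18, Section 1.1]. Hence (2) for $\tilde G$ implies (2) for $G$. $\square$
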